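# The Quantum Memory of Sample-Optimal State Tomography Is Quadratic in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming tomography algorithm receives copies of an unknown $d$-dimensional state of rank at most $r$ one at a time, and holds a bounded number of qubits. Hu, Cervero-Martín, Theil, Mančinska and Tomamichel reached infidelity $\delta$ with $O(\frac{dr}{\delta}\ln\frac d\delta)$ copies and $O(dr\ln\frac d\delta)$ qubits. We give an algorithm that uses the optimal $O(dr/\delta)$ copies and only $O(r^2\ln\frac{ed}{r})$ qubits, independently of $\delta$. We also prove that every algorithm with $O(dr/\delta)$ copies needs $\Omega(r^2)$ qubits, even if they stay coherent for the whole run and classical memory is free. More generally, for every memory size $m\ge C\ln d$, the sample complexity is $\frac{dr}{\delta}\max\{1,r/\sqrt m\}$ up to factors polylogarithmic in $d$.

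## I. Introduction

Tomography reaches its best accuracy only when copies of the unknown state are measured jointly. A source usually emits these copies one after another, so the apparatus must store quantum information while it waits. We ask how much it must store.

The input is a stream of $n$ copies of a state $\rho$ on $\mathbb C^d$, $d\ge2$, of rank at most $r\le d$. With probability at least $2/3$, the output $\hat\rho$ must be within infidelity $\delta$ of $\rho$ (subscript $\mathrm F$) or within trace distance $\epsilon$ (subscript $\mathrm T$). Following [1], we count two resources:

- The *sample complexity* $\mathrm{SC}$ is the worst-case number $n$ of copies.
- The *memory complexity* $\mathrm{MC}$ is the largest number $m$ of qubits in use at any time. It includes ancillas and the current copy, so $m\ge\log_2d$.

Classical memory, randomness and computation are free. After each arrival the algorithm may apply finitely many gates, measurements and resets, chosen according to all earlier outcomes.

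The main result of [1] is an algorithm with $\mathrm{SC}_{\mathrm F}=O(\frac{dr}\delta\ln\frac d\delta)$ and $\mathrm{MC}_{\mathrm F}=O(dr\ln\frac d\delta)$. We improve both bounds and prove a nearly matching converse. Unspecified constants are universal.

**Theorem 1.** *For every $\delta\in(0,1)$ and every real $g\in[1,r]$ there is a streaming algorithm with*
$$\mathrm{SC}_{\mathrm F}=O\Big(\frac{g\,dr}{\delta}\Big),\qquad \mathrm{MC}_{\mathrm F}=O\Big(\frac{r^2}{g^2}\ln\frac{edg}{r}\Big).$$

**Theorem 2.** *There are constants $c,x_0>0$ with the following property. If $\delta\le1/64$ and $x:=r/\sqrt m\ge x_0$, then every streaming algorithm with $m$ qubits that achieves infidelity $\delta$ uses*
$$n\ \ge\ c\,\frac{dr}{\delta}\cdot\frac{x}{\ln^3x}$$
*copies.*

**Corollary 3.** *Let $\delta$ be at most a sufficiently small constant.*

1. *The least memory with which $O(dr/\delta)$ copies suffice is $\Omega(r^2)$ and $O(r^2\ln\frac{ed}r)$. For $r=\Omega(d)$ it is $\Theta(d^2)$.*
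2. *For $m\ge C\ln d$, the optimal number of copies is $\frac{dr}{\delta}\max\{1,r/\sqrt m\}$ up to factors polylogarithmic in $d$.*

*Proof.* For the first part, take $g=1$ in Theorem 1. Conversely, $n=O(dr/\delta)$ forces $x=O(1)$ by Theorem 2. For the second part, take $g=\max\{1,x\sqrt{C\ln d}\}$. The lower bound is Theorem 2 for $x\ge x_0$, and the unrestricted bound $\Omega(dr/\delta)$ of [4, 5] otherwise. ∎

Section II reviews earlier work and Section III collects standard facts. Section IV constructs our measurement, and Section V uses it to prove Theorem 1. Section VI proves Theorem 2. Section VII lists what remains open.

## II. Comparison with previous work

| Result | Measure | Copies | Qubits |
|---|---|---|---|
| Fully coherent [6, 7] | F | $O(dr/\delta)$ | $O(\frac{dr}\delta\ln d)$ † |
| Single-copy [8] | F | $\tilde O(dr^2/\delta)$ | $O(\ln d)$ † |
| Streaming [1] | F | $O(\frac{dr}\delta\ln\frac d\delta)$ | $O(dr\ln\frac d\delta)$ |
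| **This work** | F | $O(dr/\delta)$ | $O(r^2\ln\frac{ed}r)$, and $\Omega(r^2)$ needed |
| Streaming [1] | T | $O(dr/\epsilon^2)$ | $O(dr\ln\frac d\epsilon)$ |
| $r^2$-coherent [12] | T | $O(dr/\epsilon^2)$ | $O(r^2\ln d)$ † |
| **This work** | T | $O(dr/\epsilon^2)$ | $O(r^2\ln\frac{ed}r)$ |

*Table I. Entries marked † count only the qubits that hold the jointly measured copies.*

### A. Fully coherent strategies

Optimal tomography in trace distance, and nearly optimal tomography in infidelity, go back to [2, 3]. Pelecanos, Spilecki and Wright [6] removed the remaining logarithm for infidelity. Together with Tang they then gave a gate-efficient algorithm based on random purification [7]. These infidelity algorithms process all copies jointly. Matching sample lower bounds are in [4, 5].

### B. Single-copy strategies

Adaptive single-copy measurements reach infidelity $\delta$ with $\tilde O(dr^2/\delta)$ copies [8, 9]. These algorithms learn the large eigenvalues first and then project onto the remaining subspace. We also work down through the spectrum, but we use soft filters and lose no logarithm.

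### C. $t$-coherent strategies

Here each measurement acts on at most $t$ copies, and only classical information passes between measurements. For trace distance and full rank, the tradeoff was determined in [10, 6, 11]. Nayak and Zhou [12] proved that it is $\Theta(\frac{dr}{\epsilon^2}\max\{1,r/\sqrt t\})$ for every rank. Apart from [1], theirs is the closest earlier work.

Their upper bound already gives accuracy-independent storage in trace distance. Converted to infidelity, it gives $O(dr/\delta^2)$ copies. The lower bounds of [10–12] do not cover streaming algorithms, because a small register that is never reset can entangle a measurement across the whole stream. Lower bounds against bounded quantum memory are known for estimating observables [13, 14] and for stabilizer states [15], where the memory has at most about the size of one copy.

### D. Our setup and advantage

Our algorithm filters each copy and stores only the accepted ones. It measures when about $r^2$ have accumulated, however long that takes. This makes the memory independent of $\delta$.

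Several ingredients come from earlier work. Storage uses the streaming Schur sampling of [16], as in [1]. The measurement is closely related to the Gaussian measurement of [12] and to the estimators of [2, 7]. Letting its size depend on the observed Young diagram is the quasi-purification idea of [7]. The first stage adapts recursive preconditioning from private covariance estimation [17]. We add a dyadic arrangement of filters that estimates all matrix entries at the optimal total cost.

The lower bound reveals a random half of the support of $\rho$ to the analyst. We show that this half almost suffices to reproduce the algorithm's measurement record, so the record says little about the other half. Two tools are borrowed: replacing a quantum memory by the maximally mixed state, as in [18], and bounding one-copy marginals through Young diagrams, as in [10].

## III. Preliminaries

### A. Distance measures

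We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Frobenius and operator norms, and $\mathbb I$ for the identity. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, the infidelity is $I=1-F$, and the trace distance is $T=\frac12\|\rho-\sigma\|_1$. The function $\sqrt I$ is a metric, and
$$T^2\le I\le2T,\qquad I(\rho,\sigma)\le\|\sqrt\rho-\sqrt\sigma\|_2^2.\tag{1}$$
Relative entropy $D$ and mutual information $\mathcal I$ are in nats. A *standard Gaussian matrix* has independent centred complex Gaussian entries of variance one.

### B. Young diagrams and Schur–Weyl duality

A Young diagram $\lambda$ has $|\lambda|$ boxes, $\ell(\lambda)$ rows and $\lambda_1$ columns. The *content* of a box is its column index minus its row index, and $\mathrm{ct}(\lambda)$ is the sum of the contents. Schur–Weyl duality gives
$$(\mathbb C^p)^{\otimes j}\cong\bigoplus_{\lambda\vdash j,\ \ell(\lambda)\le p}\mathcal P_\lambda\otimes\mathcal Q^p_\lambda,\qquad A^{\otimes j}\cong\bigoplus_\lambda\mathbb I\otimes\boldsymbol q_\lambda(A).$$
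Measuring the projectors $\Pi_\lambda$ onto the summands is *weak Schur sampling*. We call a diagram *$h$-bounded* if it has at most $h$ rows and at most $h$ columns. A state is $h$-bounded if it is supported on summands with $h$-bounded diagrams.

Let $\pi_{ii'}$ swap the tensor factors $i$ and $i'$. We use the Jucys–Murphy spectrum and the Littlewood–Richardson rule in the following forms [19, 20].

- **(R1)** On the range of $\Pi_\lambda$, the operator $\sum_{i<i'}\pi_{ii'}$ equals $\mathrm{ct}(\lambda)$. On this range tensored with one more factor, the eigenvalues of $\sum_{i\le j}\pi_{i,j+1}$ are contents of boxes that can be added to $\lambda$.
- **(R2)** If $\mathcal Q^p_\lambda$ occurs in $\mathcal Q^p_\alpha\otimes\mathcal Q^p_\beta$, then $\lambda_1\le\alpha_1+\beta_1$ and $\ell(\lambda)\le\ell(\alpha)+\ell(\beta)$.
- **(R3)** If $\mathcal Q^{p}_\alpha\otimes\mathcal Q^{p'}_\beta$ occurs in the restriction of $\mathcal Q_\lambda^{p+p'}$ to $GL(p)\times GL(p')$, then $\alpha,\beta\subseteq\lambda$ and $|\alpha|+|\beta|=|\lambda|$. In particular, $\sum_i|u\rangle\langle u|_i\preceq\lambda_1\mathbb I$ on the range of $\Pi_\lambda$ for every unit vector $u$.

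**Lemma 4.** *Let $\lambda$ be the outcome of weak Schur sampling on $\sigma^{\otimes j}$, where $\sigma$ is a state on $\mathbb C^p$ of rank at most $k$. Let $a\ge 0$ be an integer.*

1. *$\dim\mathcal Q_\lambda^p\le\binom{pk+j}{j}$.*
2. *$\Pr[\ell(\lambda)\ge a]\le j^a/(a!)^2$.*
3. *If $\sigma$ is maximally mixed on a space of dimension at least $a$, then $\Pr[\lambda_1\ge a]\le(2j)^a/(a!)^2$.*

The proof is in Appendix A.

*Streaming Schur sampling* [16] stores $\lambda$ classically and $\mathcal Q_\lambda^p$ in a quantum register. On each arrival it applies the Clebsch–Gordan isometry and measures which box was added. After $j$ copies of $\sigma$, the subnormalised register state with label $\lambda$ is $\dim(\mathcal P_\lambda)\,\boldsymbol q_\lambda(\sigma)$. It needs $O(\ln p)$ qubits besides this register.

## IV. POVM construction

### A. The Gaussian measurement

Given $\lambda$, put $\ell=\ell(\lambda)$ and let $\gamma$ be the law of a standard Gaussian $p\times\ell$ matrix $X$. By Schur's lemma, $\int\boldsymbol q_\lambda(XX^\dagger)\gamma(\mathrm dX)=c_\lambda\mathbb I$. Here $c_\lambda>0$, since $XX^\dagger$ has rank $\ell$ almost surely. The *Gaussian measurement* applies the POVM
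$$c_\lambda^{-1}\,\boldsymbol q_\lambda(XX^\dagger)\,\gamma(\mathrm dX)$$
to $\mathcal Q_\lambda^p$ and reports $W=XX^\dagger-\ell\,\mathbb I$. Appendix B implements it to arbitrary precision with finitely many operations and one ancilla qubit.

**Lemma 5.** *Apply Schur sampling and the Gaussian measurement to $\sigma^{\otimes j}$. Let $A$ be Hermitian with $\|A\|_2\le\frac12$, and let $B=(\mathbb I-A)^{-1}$. Then*
$$\mathbb E\,e^{\operatorname{Tr}AW}\le e^{4\sqrt j\|A\|_2^2}\,(\operatorname{Tr}\sigma B)^j.$$

*Proof.* The measure $e^{\operatorname{Tr}AXX^\dagger}\gamma(\mathrm dX)$ is $(\det B)^\ell$ times the law of $B^{1/2}X$. Hence
$$c_\lambda^{-1}\int e^{\operatorname{Tr}AW}\boldsymbol q_\lambda(XX^\dagger)\gamma(\mathrm dX)=e^{\ell\phi}\boldsymbol q_\lambda(B),$$
where $\phi=\ln\det B-\operatorname{Tr}A\in[0,\|A\|_2^2]$. Summing over labels gives
$$\mathbb Ee^{\operatorname{Tr}AW}=(\operatorname{Tr}\sigma B)^j\,\mathbb E'e^{\phi\ell(\lambda)},$$
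where $\mathbb E'$ refers to weak Schur sampling on the state proportional to $B^{1/2}\sigma B^{1/2}$. By Lemma 4,
$$\mathbb E'e^{\ell(\lambda)}\le\sum_{a\ge0}\frac{(ej)^a}{(a!)^2}\le e^{2\sqrt{ej}}\le e^{4\sqrt j}.$$
Since $\phi\le1$, Jensen's inequality gives $\mathbb E'e^{\phi\ell(\lambda)}\le e^{4\sqrt j\phi}$. ∎

### B. Buffers

A *filter* is a contraction $K:\mathbb C^d\to\mathbb C^p$. It accepts a copy with probability $w=\operatorname{Tr}\tau$, where $\tau=K\rho K^\dagger$, and then outputs $\tau/w$. Set
$$k=\min\{p,r\},\qquad t=\lceil k^2/g^2\rceil.$$
A *buffer* passes each of $n$ copies through $K$ and feeds the accepted ones to streaming Schur sampling. After every $t$ acceptances it applies the Gaussian measurement and starts again. It also measures an incomplete batch at the end. Its output $\hat\tau$ is the sum of the reported matrices $W$, divided by $n$.

Filters with $\sum K^\dagger K\preceq\mathbb I$ are outcomes of a single instrument, so their buffers can run on the same copies.

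**Lemma 6.** *Suppose $\tau\preceq v\mathbb I$ and $nv\ge k$. Then, in every orthonormal basis,*
$$\mathbb E|\hat\tau_{ij}-\tau_{ij}|^2\le\frac{44gv}{n},\qquad\Pr\Big[\|\hat\tau-\tau\|>\frac v{12}\Big]\le2\cdot81^p\,e^{-cnv/g}.$$

*Proof.* Take $A,B$ as in Lemma 5 and write $a=\|A\|_2^2\le\frac14$. The number $N$ of acceptances is binomial with parameters $n,w$. Given $N$, there are at most $N/t+1$ independent batches. Lemma 5 therefore gives
$$\mathbb Ee^{n\operatorname{Tr}A\hat\tau}\le e^{4a\sqrt t}\big(1-w+e^{4a/\sqrt t}\operatorname{Tr}\tau B\big)^n.$$
From $B\preceq\mathbb I+A+2A^2$ we get $\operatorname{Tr}\tau B\le w+\operatorname{Tr}\tau A+2va$. Also $\operatorname{Tr}\tau B\le2kv$ and $e^{4a/\sqrt t}-1\le8a/\sqrt t$. Using $k/g\le\sqrt t\le k\le nv$, we obtain
$$\ln\mathbb Ee^{n\operatorname{Tr}A(\hat\tau-\tau)}\le(4+2+16g)\,nva\le22\,gnv\|A\|_2^2.\tag{2}$$

Expanding at $A=0$ shows that $\hat\tau$ is unbiased and that $\operatorname{Var}(\operatorname{Tr}A\hat\tau)\le44gv\|A\|_2^2/n$. Applied to the real and imaginary parts of an entry, this is the first claim.

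For the second, use (2) with $A=\pm|u\rangle\langle u|/(1056g)$. It gives $\Pr[|\langle u|\hat\tau-\tau|u\rangle|>v/24]\le2e^{-cnv/g}$. The unit sphere of $\mathbb C^p$ has a $\frac14$-net of size at most $81^p$. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net [21]. A union bound finishes the proof. ∎

If $t=1$, a buffer stores nothing between arrivals. Otherwise $k>g$ and $t\le2k^2/g^2$. By Lemma 4 its register then has at most
$$\Big\lceil\log_2\tbinom{pk+t}{t}\Big\rceil=O\Big(\frac{k^2}{g^2}\ln\frac{epg}{k}\Big)\tag{3}$$
qubits. This holds on every run and does not depend on $n$.

## V. A streaming algorithm for quantum state tomography

The algorithm first finds $\rho+\mu\mathbb I$ up to a factor of two in operator order, with $\mu\approx\delta/r$. It then estimates the entries of $\rho$ in the eigenbasis of this approximation.

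Let $\mu_j=2^{-j}$, and let $j_*$ be the least index such that $\mu:=\mu_{j_*}\le\delta/(130^2r)$.

**Algorithm 1.**

*Stage 1.* Set $\Sigma_0=2\mathbb I$. For $j=0,\dots,j_*-1$, run a buffer with filter $K=\sqrt{\mu_j}\,\Sigma_j^{-1/2}$ on $\lceil Cg(d+j_*-j)/\mu_j\rceil$ copies, and set
$$\Sigma_{j+1}=K^{-1}\hat\tau K^{-1}+\tfrac1{12}\Sigma_j+\mu_{j+1}\mathbb I.$$
Abort unless $\Sigma_{j+1}\succeq\mu_{j+1}\mathbb I$.

*Stage 2.* Work in an eigenbasis of $\Sigma=\Sigma_{j_*}$, with eigenvalues $v_1\ge\dots\ge v_d$. To a set $\beta\subseteq[d]$ with a *pivot* $i_0\in\beta$, associate the filter
$$K=\sum_{i\in\beta}\kappa_i|i\rangle\langle i|,\qquad\kappa_i=\min\{1,\sqrt{v_{i_0}/v_i}\},$$
with output dimension $|\beta|$. Its buffer estimates $\rho_{ij}$ by $\hat\tau_{ij}/(\kappa_i\kappa_j)$. Put $n_*=\lceil2gd/\mu\rceil$ and $l_*=\lceil\log_2r\rceil$. Fill in a Hermitian matrix $\tilde\rho$ as follows.

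- **(a)** Run the buffer with $\beta=[d]$ and pivot $r$ on $n_*$ copies. Use it for the entries with $i\le r<j$.
- **(b)** For each $l=0,\dots,l_*$, partition $[r]$ into the nonempty sets $\{a2^l+1,\dots,(a+1)2^l\}\cap[r]$, with pivots $i_0=\min\{a2^l+\lceil2^{l-1}\rceil,r\}$. Run their buffers together on $n_l=\lceil2^{(l-l_*)/2}n_*\rceil$ copies. Level $0$ supplies the diagonal entries. For $l\ge1$, each set supplies its entries with $i\le i_0<j$.
- **(c)** Set $\tilde\rho_{ij}=0$ for $i,j>r$.

*Stage 3.* Define $\|E\|_\Sigma^2=\sum_{i,j}|E_{ij}|^2/(v_i+v_j)$. Among the states $\sigma$ of rank at most $r$ with $\Sigma\preceq2(\sigma+\mu\mathbb I)$, output one that minimises $\|\sigma-\tilde\rho\|_\Sigma$. Abort if there is none.

Every pair $i<j\le r$ is separated by a pivot at exactly one level, so $\tilde\rho$ is well defined.

### A. Complexity with respect to infidelity

**Lemma 7.** *For $C$ large enough, with probability at least $9/10$ Stage 1 ends with*
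$$\rho+\mu\mathbb I\preceq\Sigma\preceq2(\rho+\mu\mathbb I).\tag{4}$$

*Proof.* We show (4) for $(\Sigma_j,\mu_j)$ by induction. It holds for $j=0$. If it holds for $j$, then $K$ is a contraction and $\tau\preceq\mu_j\mathbb I$. By Lemma 6, $\|\hat\tau-\tau\|\le\mu_j/12$ except with probability $2^{j-j_*}/10$. In that case $\pm(K^{-1}\hat\tau K^{-1}-\rho)\preceq\Sigma_j/12$, so
$$\rho+\mu_{j+1}\mathbb I\preceq\Sigma_{j+1}\preceq\rho+\tfrac16\Sigma_j+\mu_{j+1}\mathbb I\preceq\tfrac43\rho+\tfrac53\mu_{j+1}\mathbb I.$$
The failure probabilities sum to less than $1/10$. ∎

**Lemma 8.** *If (4) holds, then $\mathbb E\|\tilde\rho-\rho\|_\Sigma^2\le200\,r\mu$.*

*Proof.* Each filter of Stage 2 satisfies $K\rho K^\dagger\preceq K\Sigma K^\dagger\preceq v_{i_0}\mathbb I$, and $v_{i_0}\ge\mu$. Since $2^{l_*}\le2d$, we have $n_l\mu\ge2^{(l+l_*)/2}\ge2^l$. Also $n_*\mu\ge r$. Thus Lemma 6 applies to every buffer with $v=v_{i_0}$.

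An entry that is used has $i\le i_0\le j$, so $\kappa_i^2\kappa_j^2=v_{i_0}/v_i$. If its buffer ran on $n$ copies, then
$$\frac{\mathbb E|\tilde\rho_{ij}-\rho_{ij}|^2}{v_i+v_j}\le\frac{44g}{n}.$$
Step (a) covers at most $2dr$ ordered pairs and contributes at most $44r\mu$. Level $l$ of step (b) covers at most $r2^l$ ordered pairs. All levels together contribute at most
$$\sum_l\frac{44gr2^l}{n_l}\le44r\mu\sum_l2^{(l-l_*)/2}\le151\,r\mu.$$
Finally, (4) gives $\mu\le v_i\le2\mu$ for $i>r$. The block of $\rho$ in step (c) therefore has norm at most $\mu$. It has rank at most $r$, so it contributes at most $r\mu/2$. ∎

**Lemma 9.** *Let $\sigma,\sigma'$ be states of rank at most $r$ with $\sigma+\mu\mathbb I\succeq\Sigma/2$ and $\sigma'+\mu\mathbb I\succeq\Sigma/2$. Then*
$$\|\sqrt\sigma-\sqrt{\sigma'}\|_2\le\sqrt2\,\|\sigma-\sigma'\|_\Sigma+2\sqrt{r\mu}.$$

*Proof.* Put $A=\sigma+\mu\mathbb I$ and $B=\sigma'+\mu\mathbb I$. Write $\mathsf L,\mathsf R$ for left and right multiplication on matrices. Then
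$$(\mathsf L_{\sqrt A}+\mathsf R_{\sqrt B})(\sqrt A-\sqrt B)=\sigma-\sigma',$$
and
$$(\mathsf L_{\sqrt A}+\mathsf R_{\sqrt B})^2\succeq\mathsf L_A+\mathsf R_B\succeq\tfrac12(\mathsf L_\Sigma+\mathsf R_\Sigma).$$
Inversion reverses this order, so $\|\sqrt A-\sqrt B\|_2^2\le2\|\sigma-\sigma'\|_\Sigma^2$. The matrix $\sqrt A-\sqrt\mu\,\mathbb I-\sqrt\sigma$ has rank at most $r$ and norm at most $\sqrt\mu$. The same holds for $B$ and $\sigma'$, and the triangle inequality gives the claim. ∎

*Proof of Theorem 1.* **Accuracy.** By Lemmas 7 and 8 and Markov's inequality, with probability at least $4/5$ we have both (4) and $\|\tilde\rho-\rho\|_\Sigma^2\le2000r\mu$. Then $\rho$ is feasible in Stage 3, so $\|\hat\rho-\rho\|_\Sigma\le2\|\tilde\rho-\rho\|_\Sigma$. Lemma 9 and (1) give $I(\hat\rho,\rho)\le130^2r\mu\le\delta$. We discretise the measurements finely enough to change the success probability by at most $1/10$.

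**Samples.** The numbers of copies in each stage form a geometrically dominated series with sum $O(gd/\mu)=O(gdr/\delta)$.

**Memory.** Stage 1 and step (a) use one buffer with $(p,k)=(d,r)$. A level of step (b) uses buffers with $p=k$ and $\sum k^2\le r^2$. By (3), the registers take $O((r/g)^2\ln(edg/r))$ qubits in both cases. The current copy and the reusable ancillas take $O(\ln d)$ more. This is within the same bound, because $\ln d=\ln(dg/r)+\ln(r/g)$. ∎

### B. Complexity with respect to trace norm

**Corollary 10.** *There is a streaming algorithm with $\mathrm{SC}_{\mathrm T}=O(dr/\epsilon^2)$ and $\mathrm{MC}_{\mathrm T}=O(r^2\ln\frac{ed}r)$. For fixed $\epsilon\le1/128$, every algorithm with $O(dr)$ copies needs $\Omega(r^2)$ qubits.*

*Proof.* By (1), apply Theorem 1 with $\delta=\epsilon^2$ and Theorem 2 with $\delta=2\epsilon$. ∎

## VI. A lower bound for streaming algorithms

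Notation from Sections IV and V is not used here. Take $x=r/\sqrt m\ge x_0$ with $x_0$ large, and set
$$s=\lfloor r/10\rfloor,\qquad h=\lceil8\sqrt m\ln x\rceil.$$
Let $k$ be the largest power of two with $6kh\ln x\le s$, and let $L=km$. Then $2\le k\le x$ and $k=\Theta(x/\ln^2x)$.

We show that tomography requires $\Omega(dr)$ nats of conditional information, while every $L$ consecutive copies supply only $O(m\ln x)$.

### A. The hard instance

Let $G$ be a Haar-random $2s$-dimensional subspace of $|0\rangle^\perp\subset\mathbb C^d$, with projector $P_G$. Define
$$\rho_G=\frac{P_G}{2s},\qquad\rho^\delta_G=(1-64\delta)|0\rangle\langle0|+64\delta\,\rho_G.$$
The state $\rho_G^\delta$ has rank at most $r$. Given $G$, let $Z:G\to\mathbb C^s$ be a standard Gaussian matrix, extended by zero on $G^\perp$. The *sketch* is the rank-$s$ state
$$\omega=Z^\dagger Z/\|Z\|_2^2.$$
It appears only in the analysis.

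**Lemma 11.** *Suppose a finite-valued random variable $z$ determines a state $\hat\rho$ with $\Pr[I(\hat\rho,\rho_G^\delta)\le\delta]\ge\frac12$. Then $\mathcal I(G:z\mid\omega)\ge\frac{2}{25}ds-\ln2$.*

*Proof.* Let $V$ be the support of $\omega$. By unitary invariance, given $\omega$ we have $G=V\oplus V'$, where $V'$ is a Haar-random $s$-dimensional subspace of a space of dimension $d'=d-1-s$. Note that $d'\ge\frac45d\ge8s$.

Fix $\omega$ and any candidate $\hat\rho$. We bound the probability over $V'$ that $\hat\rho$ is correct. We may assume it is correct for some subspace $G'$. If it is also correct for $G$, the triangle inequality for $\sqrt I$ gives
$$64\delta\Big(1-\frac{\|P_GP_{G'}\|_1}{2s}\Big)=1-\sqrt{F(\rho_G^\delta,\rho_{G'}^\delta)}\le4\delta.$$
By Cauchy–Schwarz, $\operatorname{Tr}P_GP_{G'}\ge2s(15/16)^2\ge7s/4$. Hence $\operatorname{Tr}P_{V'}P_{G'}\ge3s/4$.

Generate $V'$ as the column span of a standard Gaussian $d'\times s$ matrix $U$. Then $\mathbb E[UU^\dagger\mid V']=d'P_{V'}$. Jensen's inequality and $\operatorname{rank}P_{G'}=2s$ give
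$$\mathbb E\,e^{\frac{d'}2\operatorname{Tr}P_{V'}P_{G'}}\le\mathbb E\,e^{\frac12\operatorname{Tr}UU^\dagger P_{G'}}\le2^{2s^2}.$$
So $\hat\rho$ is correct with probability at most $2^{2s^2}e^{-3d's/8}\le e^{-d's/5}$.

The conditional mutual information is the relative entropy between the true law and the law in which $G$ is resampled given $\omega$. Data processing to the success event bounds it below by $\frac12\cdot\frac{d's}5-\ln2$. ∎

### B. Blocks and epochs

Consider an algorithm with $m$ qubits and no classical randomness, run on copies of $\rho_G$. Divide the stream into *blocks* of $m$ copies, and group the blocks into *epochs* of $k$ blocks.

We enlarge the classical record in two ways. We record Kraus indices, so that every outcome has a single Kraus operator. We also perform weak Schur sampling on each block before the algorithm receives it, and record the label. Since $\rho_G^{\otimes m}$ commutes with every $\Pi_\lambda$, the law of the output is unchanged.

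Fix $G$ and the record before some epoch. Let $y=(y_1,\dots,y_k)$ be the record of the epoch, with conditional law $p$. Block $l$ acts by a Kraus operator $V_l$ from the memory and the block to the memory. It depends only on $y_1,\dots,y_l$ and the earlier record. With $V_y=V_k\cdots V_1$, define
$$M_y=2^{-m}\operatorname{Tr}_{\rm memory}V_y^\dagger V_y,\qquad q_\sigma(y)=\operatorname{Tr}M_y\sigma^{\otimes L}.$$
Thus $\{M_y\}$ is the POVM obtained by starting the epoch with a maximally mixed memory. It depends on the earlier record but not on $G$. It has four properties.

- **(M1)** $p(y)\le2^mq_{\rho_G}(y)$, because the actual memory state is at most $\mathbb I$.
- **(M2)** The sum of $M_y$ over $y_{l+1},\dots,y_k$ is an operator on the first $l$ blocks tensored with the identity.
- **(M3)** On each block, $M_y$ is supported in the range of $\Pi_\lambda$ for the recorded label $\lambda$.
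- **(M4)** On an interval $J$ of blocks, $M_y$ is supported in a subspace of dimension at most $4^m$ that depends only on the record up to the end of $J$.

To see (M4), insert a basis of the memory at both ends of $J$. If $V_J$ is the product of the Kraus operators in $J$, the subspace is spanned by the $4^m$ vectors $(\langle\alpha'|V_J|\alpha\rangle)^\dagger$.

Call $y$ *good* if all $k$ of its labels are $h$-bounded. By Lemma 4, each label fails this with probability at most $2(2e^2m/h^2)^h\le2e^{-h}$. Since $h\ge4\sqrt m+4\ln x$,
$$p(\text{not good})\le2ke^{-h}\le2x^{-3}m^{-2}.\tag{5}$$
Let $\nu$ be $p$ conditioned on goodness. By (M1) and (5),
$$D(\nu\|q_{\rho_G})\le(m+1)\ln2.\tag{6}$$
Our goal is a similar bound with $\omega$ in place of $\rho_G$.

### C. Covariance estimates

We will move continuously from $\rho_G$ to $\omega$. This subsection bounds the quantity that appears as the derivative along the path.

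Each copy is represented by a *site* $\mathbb C^{3s}$. Let $P$ project onto its first $s$ basis vectors $|a\rangle$, and let $Q=\mathbb I-P$ project onto the other $2s$ basis vectors $|b\rangle$. For a state $\psi$ on several sites, with one-site marginals $\psi_i$, define
$$\Gamma=\sum_i\psi_i,\qquad\hat n=\sum_iQ_i,\qquad S_{ii'}=\pi_{ii'}(P_iQ_{i'}+Q_iP_{i'}),$$
$$\mathcal C(\psi)=\|P\Gamma Q\|_2^2-\sum_{i<i'}\langle S_{ii'}\rangle_\psi.$$
Here $\Gamma$ is a matrix on $\mathbb C^{3s}$. For disjoint sets of sites $J,J'$, put $S_{JJ'}=\sum_{i\in J,\,i'\in J'}S_{ii'}$. Expanding the square gives
$$\mathcal C(\psi_{JJ'})=\mathcal C(\psi_J)+\mathcal C(\psi_{J'})+\operatorname{Tr}S_{JJ'}(\psi_J\otimes\psi_{J'}-\psi_{JJ'}).\tag{7}$$

**Lemma 12.** *If $\psi$ is $H$-bounded, then $\mathcal C(\psi)\le3H\langle\hat n\rangle_\psi$.*

*Proof.* By (R3), $\|\Gamma\|\le H$. So $\|P\Gamma Q\|_2^2\le\operatorname{Tr}Q\Gamma^2\le H\langle\hat n\rangle$. Next,
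$$\sum_{i<i'}S_{ii'}=\sum_{i<i'}\pi_{ii'}-\sum_{i<i'}\pi_{ii'}P_iP_{i'}-\sum_{i<i'}\pi_{ii'}Q_iQ_{i'}.$$
Restrict $\mathcal Q_\lambda^{3s}$ to $GL(s)\times GL(2s)$. On a component $\mathcal Q_\alpha^s\otimes\mathcal Q_\beta^{2s}$ we have $\hat n=|\beta|$, and by (R1) the displayed operator equals $\mathrm{ct}(\lambda)-\mathrm{ct}(\alpha)-\mathrm{ct}(\beta)$. By (R3), each of $\lambda\setminus\alpha$ and $\beta$ has $|\beta|$ boxes, with contents in $[-H,H]$. The operator is therefore at least $-2H\hat n$. ∎

**Lemma 13.** *Let $J,J'$ have $w$ sites each. Let $\chi$ be a state on $JJ'$ whose marginal $\chi_J$ is $H$-bounded, with $1\le H\le3s$. For every one-site state $\tau$,*
$$|\operatorname{Tr}\chi S_{JJ'}|\le H\,D(\chi\|\chi_J\otimes\tau^{\otimes w})+\frac{12\,s\,w^2\|\tau\|}{H}.$$

*Proof.* Fix $i'\in J'$. Put $R=\sum_{i\in J}\pi_{ii'}$ and
$$O=\sum_{i\in J}S_{ii'}=P_{i'}RQ_{i'}+Q_{i'}RP_{i'}.$$
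Both operators preserve the $H$-bounded subspace of $J$ tensored with site $i'$. On that space $\|O\|\le\|R\|\le H$, by (R1).

In the state $\chi_J\otimes\tau$, the mean of $O$ is $\sum_{i\in J}\operatorname{Tr}\chi_i(P\tau Q+Q\tau P)$. Its absolute value is at most $w\|\tau\|$. For the second moment, use
$$O^2\preceq P_{i'}R^2P_{i'}+Q_{i'}R^2Q_{i'},\qquad\operatorname{Tr}_{i'}R^2=3sw\,\mathbb I+2\sum_{i_1<i_2\in J}\pi_{i_1i_2}.$$
With $\tau\preceq\|\tau\|\mathbb I$ and (R1), these bound the second moment by $w\|\tau\|(3s+2H)$.

Measure $O$ in the states $\chi_{Ji'}$ and $\chi_J\otimes\tau$. Data processing, the Donsker–Varadhan inequality and $e^u\le1+u+u^2$ on $[-1,1]$ give
$$\pm\operatorname{Tr}\chi O\le H\,D(\chi_{Ji'}\|\chi_J\otimes\tau)+w\|\tau\|\Big(1+\frac{3s+2H}{H}\Big).$$
The last term is at most $12sw\|\tau\|/H$. Now sum over $i'$. Conditional entropy given $J$ is subadditive, by strong subadditivity, so the relative entropies sum to at most $D(\chi\|\chi_J\otimes\tau^{\otimes w})$. ∎

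The next lemma uses the memory bound inside the epoch.

**Lemma 14.** *Let $Y:\mathbb C^d\to\mathbb C^{3s}$ be linear with kernel $G^\perp$. Put $\sigma=Y^\dagger Y/\|Y\|_2^2$ and $\tau=YY^\dagger/\|Y\|_2^2$. For $q_\sigma(y)>0$, let $\psi^y$ be the state proportional to $Y^{\otimes L}M_y(Y^\dagger)^{\otimes L}$. Then*
$$\mathbb E_{y\sim\nu}\,\mathcal C(\psi^y)\le kh\Big[2D(\nu\|q_\sigma)+(3+s\|\tau\|)\,m\log_2(2k)\Big].$$

*Proof.* The state $\sigma$ has support $G$, so $\nu(y)>0$ implies $q_\sigma(y)>0$. Define
$$\Omega=\sum_y\nu(y)|y\rangle\langle y|\otimes\psi^y,\qquad\Omega'=\sum_yq_\sigma(y)|y\rangle\langle y|\otimes\psi^y.$$
Then $D(\Omega\|\Omega')=\Delta:=D(\nu\|q_\sigma)$. Fix $j\in\{1,2,4,\dots,k/2\}$ and divide the epoch into intervals of $j$ blocks, each with $w=jm$ sites.

*Step 1: dividing $\Delta$ among the intervals.* For an interval $J$, let $A$ consist of all sites and all outcomes of the epoch before $J$. Let $A^+$ consist of $A$ together with the sites and outcomes of $J$. A subscript $J$ refers to sites only. Define
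$$\Delta_J=D(\Omega_{AJ}\|\Omega_A\otimes\tau^{\otimes w}).$$
By (M2), $\Omega'_{AJ}=\Omega'_A\otimes\tau^{\otimes w}$. Data processing gives
$$D(\Omega_{A^+}\|\Omega'_{A^+})\ge D(\Omega_{AJ}\|\Omega'_A\otimes\tau^{\otimes w})=D(\Omega_A\|\Omega'_A)+\Delta_J.$$
This telescopes to $\sum_J\Delta_J\le\Delta$.

*Step 2: two adjacent intervals.* Let $J'$ follow $J$. Let $y'$ be the record up to the end of $J$, and define
$$\chi=\mathbb E_\nu[\psi^y_{JJ'}\mid y'],\qquad\chi'=\mathbb E_\nu[\psi^y_J\otimes\psi^y_{J'}\mid y'].$$
These states have the same marginals on $J$ and on $J'$. By goodness, (M3) and (R2), the marginal $\chi_J$ is $jh$-bounded. Tracing out the sites before $J$ in the definition of $\Delta_{J'}$ gives
$$\mathbb E_{y'}D(\chi\|\chi_J\otimes\tau^{\otimes w})\le\Delta_{J'}.$$
By (M4), $\chi_J$ has rank at most $4^m$, so $\mathcal I(J:J')_{\chi'}\le2\ln4^m\le3m$. Consequently
$$D(\chi'\|\chi_J\otimes\tau^{\otimes w})=\mathcal I(J:J')_{\chi'}+D(\chi_{J'}\|\tau^{\otimes w})\le3m+D(\chi\|\chi_J\otimes\tau^{\otimes w}).$$
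Apply Lemma 13 to both $\chi$ and $\chi'$ with $H=jh\le s$. Since $64m\le h^2$, we get
$$\mathbb E_\nu\operatorname{Tr}S_{JJ'}(\psi^y_J\otimes\psi^y_{J'}-\psi^y_{JJ'})\le jh\big[2\Delta_{J'}+(3+s\|\tau\|)m\big].$$

*Step 3: summing over scales.* Apply (7) along the binary tree whose leaves are the $k$ blocks. By Lemma 12, the leaves contribute at most $3khm$. At scale $j$ there are $k/(2j)$ sibling pairs. By Steps 1 and 2 they contribute at most
$$2jh\Delta+\tfrac12khm(3+s\|\tau\|).$$
There are $\log_2k$ scales, and the values of $j$ sum to less than $k$. This gives the claim. ∎

### D. From the state to its sketch

**Lemma 15.** *With $G$ and the earlier record fixed, $\mathbb E_\omega D(\nu\|q_\omega)=O(m\ln x)$.*

*Proof.* Choose an orthonormal basis $\{e_b\}$ of $G$. For $X\in\mathbb C^{s\times2s}$ and $\theta>0$, put
$$Y=\sum_{a,b}X_{ab}|a\rangle\langle e_b|+\sqrt\theta\sum_b|b\rangle\langle e_b|.$$
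Let $\sigma,\tau,\psi^y$ be as in Lemma 14. For $y$ in the support of $\nu$, define
$$\Phi=Y^{\otimes L}M_y^{1/2},\qquad u_y(X,\theta)=\ln\|\Phi\|_2^2=\ln q_\sigma(y)+L\ln\|Y\|_2^2.$$

*A differential identity.* Let $E_{ab}=\sum_i|a\rangle\langle b|_i$. The matrix $\Phi$ is holomorphic in $X$, with
$$\partial_{X_{ab}}\Phi=\theta^{-1/2}E_{ab}\Phi,\qquad\partial_\theta\Phi=(2\theta)^{-1}\hat n\,\Phi.$$
Write $\nabla^2=\sum_{a,b}\partial_{X_{ab}}\partial_{\bar X_{ab}}$. With expectations taken in $\psi^y$, it follows that
$$\theta\,\partial_\theta u_y=\langle\hat n\rangle,\qquad\theta\,\nabla^2u_y=\sum_{a,b}\big(\langle E_{ab}^\dagger E_{ab}\rangle-|\langle E_{ab}\rangle|^2\big).$$
Now $\sum_{a,b}E_{ab}^\dagger E_{ab}=s\hat n+\sum_{i<i'}S_{ii'}$ and $\sum_{a,b}|\langle E_{ab}\rangle|^2=\|P\Gamma Q\|_2^2$. Hence
$$\theta\,\nabla^2u_y=s\langle\hat n\rangle-\mathcal C(\psi^y).\tag{8}$$

*The path.* Take $X=\sqrt t\,Z$, and
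$$\theta(t)=\begin{cases}s(1-t),&0\le t\le1-1/k,\\[2pt] \frac s2(1+1/k-t),&1-1/k\le t\le1+1/k.\end{cases}$$
Then $\sigma=\rho_G$ at the start and $\sigma=\omega$ at the end. Define
$$f(t)=\mathbb E_Z\mathbb E_{y\sim\nu}\big[\ln\nu(y)-u_y(\sqrt tZ,\theta(t))\big]+L\ln(2s^2).$$
By (6), $f(0)\le(m+1)\ln2$. Since $\mathbb E\|Y\|_2^2=2s^2(t+\theta/s)$, Jensen's inequality gives
$$\mathbb E_ZD(\nu\|q_\sigma)\le f(t)+L\ln\big(t+\theta(t)/s\big).\tag{9}$$

The polynomial $\|\Phi\|_2^2$ is at least a positive constant times $\theta^L$. So for $\theta>0$, the function $u_y$ is smooth and its derivatives grow at most polynomially in $X$. The Gaussian heat equation therefore applies, and (8) gives
$$f'(t)=\frac1\theta\,\mathbb E\big[\mathcal C(\psi^y)-(s+\theta')\langle\hat n\rangle\big].\tag{10}$$

*First segment.* Here $\theta'=-s$ and $t+\theta/s=1$. The state $\sigma$ is a mixture of $\omega$ and $\rho_G$, so $\|\tau\|=\|\sigma\|\le\|\omega\|$. The length $\|Z\|_2$ is independent of $\omega$, and $\mathbb E\|Z\|^2=O(s)$ [21]. Thus
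$$\mathbb E\|\omega\|=\mathbb E\|Z\|^2/(2s^2)=O(1/s).$$
Combining Lemma 14 with (9) and (10), we obtain for a constant $C_1$
$$f'(t)\le\frac{2kh}{s(1-t)}\big(f(t)+C_1m\ln x\big).$$
By Grönwall's inequality, $f+C_1m\ln x$ grows on this segment by a factor of at most
$$k^{2kh/s}\le x^{1/(3\ln x)}<2.$$
So $f(1-1/k)=O(m\ln x)$.

*Second segment.* Here $s+\theta'=s/2\ge3kh$. Each $\psi^y$ is $kh$-bounded by (M3) and (R2), so Lemma 12 and (10) give $f'\le0$. The functions $-u_y$ have a common integrable lower bound along the path. By Fatou's lemma, $f(1+1/k)\le f(1-1/k)$ also at the endpoint, where $\theta=0$. There (9) reads
$$\mathbb E_\omega D(\nu\|q_\omega)\le f(1+1/k)+L\ln(1+1/k)\le f(1-1/k)+m.\qquad∎$$

### E. Completing the proof

*Proof of Theorem 2.* Suppose an algorithm with $m$ qubits achieves infidelity $\delta$ from $n$ copies. We can simulate its input $\rho_G^\delta$ by supplying $\rho_G$ with probability $64\delta$ and $|0\rangle\langle0|$ otherwise. By Markov's inequality, at most $384\delta n$ copies of $\rho_G$ are used with probability at least $5/6$.

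We can therefore fix these coin tosses and the algorithm's classical randomness so that it uses $n'\le384\delta n$ copies of $\rho_G$ and succeeds with probability at least $\frac12$, averaged over $G$. The rounds with input $|0\rangle$ are absorbed into the neighbouring operations. Pad the stream to a whole number of epochs, at most $n'/L+1$. Let $z$ be the full enlarged record. Given $G$, it is independent of $\omega$.

Define a reference law $R_\omega$ on records by using, in each epoch, the conditional law $\frac12q_\omega+\frac12q_{\mathbb I/d}$. It depends on $G$ only through $\omega$. Hence $\mathcal I(G:z\mid\omega)$ is at most the expected relative entropy of the law of $z$ given $G$ with respect to $R_\omega$. By the chain rule, this is a sum over epochs.

Fix $G$ and the record before an epoch. For good $y$ we have $p(y)\le\nu(y)$. For every $y$, (M1) gives $p(y)\le2^md^Lq_{\mathbb I/d}(y)$. Therefore
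$$\mathbb E_\omega D\big(p\,\big\|\,\tfrac12q_\omega+\tfrac12q_{\mathbb I/d}\big)\le\ln2+\mathbb E_\omega D(\nu\|q_\omega)+p(\text{not good})\,(m+L\ln d).$$
The last term is at most $1$, by (5) and $L\ln d\le xm^2$. By Lemma 15, each epoch contributes $O(m\ln x)$. Lemma 11 now gives, for a constant $C_2$,
$$\frac{2ds}{25}-\ln2\le C_2\Big(\frac{n'}{km}+1\Big)m\ln x.$$
For large $x_0$, both $\ln2$ and $C_2m\ln x=C_2r^2x^{-2}\ln x$ are at most $ds/50$. It follows that
$$384\,\delta n\ge n'=\Omega\Big(\frac{dsk}{\ln x}\Big)=\Omega\Big(\frac{dr\,x}{\ln^3x}\Big).\qquad∎$$

## VII. Discussion

In infidelity, the memory needed for sample-optimal tomography is $r^2$ up to a factor $O(\ln(ed/r))$, at every sufficiently small accuracy. We do not know whether this factor is necessary when $r\ll d$. Lemma 15 holds even for an algorithm that knows $G$, so it cannot detect the cost of storing copies with unknown support.

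For trace distance, our lower bound matches the upper bound, up to the same factor, at constant $\epsilon$. We do not determine how the required memory depends on $\epsilon$ as $\epsilon\to0$.

As in [1], we have not optimised the time complexity. It would be useful to combine our memory bound with the polynomial gate count of [7].

## Appendix A: Some combinatorics

*Proof of Lemma 4.* The label $\lambda$ is distributed as the Robinson–Schensted–Knuth shape of a word of $j$ independent letters drawn from the spectrum of $\sigma$ [3]. By Schensted's theorem [19], $\lambda_1$ is the length of the longest weakly increasing subsequence, and $\ell(\lambda)$ is the length of the longest strictly decreasing one. In particular, $\ell(\lambda)\le k$.

The dimension of $\mathcal Q_\lambda^p$ counts semistandard tableaux of shape $\lambda$ with entries in $[p]$. Such a tableau is determined by the multiplicity of each letter in each row. These are $pk$ nonnegative integers with sum $j$, which proves the first part.

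There are at most $j^a/a!$ sets of $a$ positions. A given set is strictly decreasing with probability at most $1/a!$. For uniform letters from an alphabet of size $R\ge a$, it is weakly increasing with probability $\binom{R+a-1}{a}R^{-a}\le2^a/a!$. Union bounds give the other two parts. ∎

## Appendix B: Implementing the measurement

The Gaussian POVM has a $\gamma$-integrable matrix density. Replace this density by its $\gamma$-average on each cell of a finite partition. For a suitable partition, the two densities are arbitrarily close in $L^1(\gamma)$. The outcome laws are then arbitrarily close in total variation, uniformly over input states. The new POVM is implemented by measuring the cell and then sampling classically from $\gamma$ conditioned on that cell.

A finite POVM needs only one reusable ancilla, by binary search [22]; see also the recursive POVM in [1]. Split the effects $E_y$ into two groups with sums $G_0,G_1$. Apply the instrument with Kraus operators $G_0^{1/2},G_1^{1/2}$. On outcome $i$, continue on the support of $G_i$ with the effects $G_i^{-1/2}E_yG_i^{-1/2}$ of that group. Outcome $y$ then occurs with probability $\operatorname{Tr}E_y\sigma$ on input $\sigma$. A finer partition thus costs time and classical memory, but no further qubits.
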